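# A line search accuracy threshold for hybrid three-term conjugate gradient and memoryless quasi-Newton methods on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memoryless quasi-Newton methods were introduced as conjugate gradient methods for inexact line searches. We determine how inexact the search may be before the conjugate gradient rate is lost. We treat Nakayama's hybrid family under bounds on its parameters which also admit the Hestenes–Stiefel, Hager–Zhang, Dai–Kou and self-scaling memoryless BFGS directions. Consider strictly convex quadratics with condition number at most $\kappa$, step sizes with relative error at most $\sigma$, and a fixed, sufficiently small target accuracy. In exact arithmetic, the worst-case number of iterations is $\Theta(\sqrt\kappa)$ if $\sigma=O(1/\kappa)$, and $\kappa^{1/2+o(1)}$ if $\sigma=o(\ln\kappa/\kappa)$. It is $\Omega(\kappa)$, as for steepest descent, once $\sigma\ge C\ln\kappa/\kappa$ for a suitable constant $C$. This loss already occurs with three variables. Moreover, one arbitrarily small step size error can make the asymptotic convergence factor $1-O(1/\kappa)$. In contrast, the Dai–Yuan method keeps the conjugate gradient rate on quadratics for $\sigma=O(1/\sqrt\kappa)$ when restarted every $\lfloor1/\sigma\rfloor$ iterations.

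## §1. Introduction

Large unconstrained problems $\min f(x)$ are often solved by iterations of the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\tag{1.1}$$

where $g_k=\nabla f(x_k)$ and only a few vectors are stored. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The conjugate gradient (CG) method is the model for such iterations. On a quadratic with condition number $\kappa$, it gains a digit in $O(\sqrt\kappa)$ iterations, while steepest descent may need order $\kappa$.

This guarantee assumes exact line searches. To cope with inexact ones, Shanno [20] interpreted CG as a memoryless quasi-Newton method. Kou and Dai [14] damped the resulting third term, and Nakayama et al. [17] used the spectral-scaling Broyden family. Nakayama [16] combined these ideas in the direction

$$
\begin{aligned}
d_{k+1}=-g_{k+1}&+\left(\theta_k\frac{y_k^Tg_{k+1}}{d_k^Ty_k}-\Big(\gamma_k+\theta_k\frac{\|y_k\|^2}{s_k^Ty_k}\Big)\frac{s_k^Tg_{k+1}}{d_k^Ty_k}\right)d_k\\
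&+\nu_k\left(\theta_k\frac{d_k^Tg_{k+1}}{d_k^Ty_k}+(1-\theta_k)\frac{y_k^Tg_{k+1}}{\|y_k\|^2}\right)y_k,
\end{aligned}\tag{1.2}
$$

which is replaced by $-g_{k+1}$ when the coefficient of $d_k$ is not positive. Sufficient descent and global convergence are proved in [16] under conditions on the parameters.

We measure the error of a line search by

$$e_k=\frac{g_{k+1}^Td_k}{|g_k^Td_k|}.$$

The strong Wolfe curvature condition is $|e_k|\le\sigma$. On a quadratic, $\alpha_k$ is $1+e_k$ times the exact step size. The concrete choice in [16] is $\theta_k=1+\min\{|e_k|,0.2\}$, $\nu_k=0.8$ and $\gamma_k=s_k^Ty_k/\|s_k\|^2$. We allow all choices such that

$$|\theta_k-1|\le\bar c|e_k|,\qquad|\nu_k|\le\bar c,\qquad|\gamma_k|\le\bar c\,\frac{\|y_k\|^2}{s_k^Ty_k}\tag{1.3}$$

for a constant $\bar c$. They all give the Hestenes–Stiefel direction when $e_k=0$. Thus the parameters matter only when the search is inexact.

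The search for better parameters is left open in [16]. Behind it lies a more basic question: does any choice preserve the CG rate under inexact searches, and how large may the errors be? We answer this for strictly convex quadratics, in the worst case over step sizes with $|e_k|\le\sigma$. Let $\varepsilon\le1/2$ be the required relative accuracy in $f$. The constants below depend only on $\bar c$.

1. If $\sigma\sqrt{\kappa/\varepsilon}\le c$, then $C\sqrt\kappa\,\exp(C\sigma\kappa/\sqrt\varepsilon)\ln(1/\varepsilon)$ iterations suffice in every dimension (Theorem 3.4).
2. For large $\kappa$, errors of size at most $C\ln\kappa/\kappa$ can keep the relative error above $c(1-C/\kappa)^k$ for all $k$. One quadratic in three variables and one line search rule do this for all choices (1.3) (Theorem 3.7).
3. For large $\kappa$, a single error of any size $0<\sigma\le1/(4\sqrt\kappa)$ can keep the relative error above $c\sigma^2\kappa(1-C/\kappa)^k$ (Theorem 3.8).

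Hence, for fixed small $\varepsilon$, the complexity exponent passes from $1/2$ to $1$ when $\sigma$ is of order $\ln\kappa/\kappa$. No choice (1.3) changes the order of this threshold. The Dai–Yuan formula, which is outside this class, tolerates polynomially larger errors (Theorem 4.1).

Section 2 fixes the notation and discusses earlier work. Section 3 proves the threshold, and Section 4 treats the Dai–Yuan method.

## §2. Preliminaries and previous research

### 2.1. Preliminaries

After a translation and a scaling of $f$, we may work under the following assumption.

**Assumption 1.** The objective is $f(x)=\frac12x^TAx$, where $A$ is symmetric and $I\preceq A\preceq\kappa I$. The step sizes satisfy $|e_k|\le\sigma\le1/2$.

The iteration stops if $x_k=0$. For a descent direction $d_k$, put

$$E_k=2f(x_k),\quad G_k=\|g_k\|^2,\quad Q_k=g_{k+1}^Tg_k,\quad D_k=-g_k^Td_k,$$

$$u_k=\frac{d_k}{D_k},\quad U_k=\|u_k\|^2,\quad\tau_k=\frac1{u_k^TAu_k},\quad t_k=(1+e_k)\tau_k.$$

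Since $g_k^Tu_k=-1$, we have

$$s_k=t_ku_k,\qquad g_{k+1}^Tu_k=e_k,\qquad E_k-E_{k+1}=(1-e_k^2)\tau_k.\tag{2.1}$$

The bounds on $A$ and the Cauchy–Schwarz inequality give

$$\|x_k\|^2\le E_k\le G_k,\quad\tau_k\le E_k,\quad\tau_kU_k\le1,\quad\|y_k\|^2\le(1+e_k)^2\kappa\tau_k.\tag{2.2}$$

By (2.1), the Armijo condition with constant $\delta$ holds exactly when $\delta\le(1-e_k)/2$. Our examples have $e_k\le0$, so their steps satisfy both strong Wolfe conditions for every $\delta\le1/2$.

### 2.2. The hybrid method

We use only the following feature of (1.2). It is invariant under scaling of $f$.

**Property 1.** There is a constant $K\ge1$ such that $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+B_ku_k+v_k,\tag{2.3}$$

where

$$
\begin{aligned}
|B_k-g_{k+1}^Ty_k|&\le K|e_k|\,\|y_k\|\,(\|y_k\|+\|g_{k+1}\|),\\
\|v_k\|&\le K|e_k|\,(\|y_k\|+\|g_{k+1}\|).
\end{aligned}\tag{2.4}
$$

If $B_k\le0$, the method may restart instead, in which case $B_k$ and $v_k$ are reset to zero.

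**Proposition 2.1.** *Under Assumption 1, the method (1.1)–(1.3) has Property 1, with $K$ depending only on $\bar c$.*

*Proof.* Omit the index $k$, and put $g=g_{k+1}$ and $\rho=e/(1+e)$. Then (1.2) is (2.3) with

$$B=\frac{\theta y^Tg-\rho(\gamma s^Ty+\theta\|y\|^2)}{1+e},\qquad v=\nu\Big(\theta\rho+(1-\theta)\frac{y^Tg}{\|y\|^2}\Big)y.$$

Now (2.4) follows from (1.3), $|\rho|\le2|e|$ and $|\theta/(1+e)-1|\le2(\bar c+1)|e|$. ∎

Taking $\theta_k=1$ and $\gamma_k=t\|y_k\|^2/s_k^Ty_k$ gives several standard directions.

| $(t,\nu_k)$ | Direction |
|---|---|
| $(-1,0)$ | Hestenes–Stiefel [9] |
| $(0,0)$ | Dai–Kou [2] |
| $(1,0)$ | Hager–Zhang [8] |
| $(-1,-1)$ | three-term Hestenes–Stiefel [21] |
| $(1,1)$ | self-scaling memoryless BFGS [20] |

The direction of Kou and Dai [14] also satisfies (1.3).

From now on, $X\lesssim Y$ and $X=O(Y)$ involve constants depending only on $K$, unless stated otherwise. Put $\omega_k=d_{k+1}^Ty_k$. If there is no restart, then $\omega_k=(1+e_k)B_k-g_{k+1}^Ty_k+v_k^Ty_k$, and (2.4) yields

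$$|\omega_k|\lesssim|e_k|\,\|y_k\|\,(\|y_k\|+\|g_{k+1}\|).\tag{2.5}$$

### 2.3. Perturbed conjugate gradient methods

With exact searches, every method with Property 1 is linear CG. Its worst-case ratio $f(x_k)/f(x_0)$ over all dimensions is $T_k((\kappa+1)/(\kappa-1))^{-2}$, where $T_k$ is the Chebyshev polynomial [6]. Thus it needs $\Theta(\sqrt\kappa)$ iterations for fixed $\varepsilon\le1/2$.

Kawamura and Volz [12] studied the local rate of restarted CG with inaccurate searches. Dixon [5] retained quadratic termination by storing correction vectors. Greenbaum [7] analyzed rounding errors in linear CG, and Knyazev and Lashuk [13] showed that variable preconditioning can reduce CG to the steepest descent rate. For nonquadratic convex functions, Das Gupta et al. [4] gave worst-case bounds with exact searches, and Karimi and Vavasis [11] obtained acceleration by switching methods.

The results closest to our lower bounds are those of Crowder and Wolfe [1] and Powell [18]. They showed that CG may converge only linearly on a quadratic if its first direction is not $-g_0$. Recently, Kuruzov et al. [15] steered two-dimensional subspace minimization onto a slow orbit of a quadratic by a nonquadratic perturbation. In our examples the function is quadratic everywhere, $d_0=-g_0$, and only the step sizes are perturbed. To our knowledge, no threshold for this perturbation has been determined before.

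## §3. The accuracy threshold

### 3.1. A nearly conserved quantity

Our analysis is based on the scalar

$$J_k=x_k^Tu_k+E_kU_k.$$

It vanishes when $d_k=-g_k$. For linear CG, $J_k=0$ is a form of an identity of Hestenes and Stiefel [9], which also enters the potential function analysis of Karimi and Vavasis [10]. We show that exact iterations conserve nonzero values as well, and that the value controls the rate from both sides.

Put $V_k=E_kU_k$ and $M_k=2J_k+2$. By (2.2),

$$|J_k-V_k|\le\sqrt{V_k},\qquad M_k\ge1+V_k.\tag{3.1}$$

By (2.1),

$$x_{k+1}^Tu_k+E_{k+1}U_k=J_k+e_kt_kU_k.\tag{3.2}$$

For a descent direction of the form (2.3), define

$$b_k=\frac{B_k}{D_{k+1}},\qquad h_k=\frac{G_{k+1}}{D_{k+1}}-1=\frac{e_kB_k+g_{k+1}^Tv_k}{D_{k+1}},$$

$$u_k'=b_ku_k+\frac{v_k}{D_{k+1}},\qquad\varrho_k=\sqrt{E_{k+1}}\,\|u_k'-u_k\|.$$

Linear CG has $b_k=1$ and $h_k=\varrho_k=0$.

**Lemma 3.1.** *Suppose that Assumption 1 holds, $d_0=-g_0$, and the directions are descent directions of the form (2.3), with arbitrary $B_k$ and $v_k$. Then $Q_0=-e_0G_0$ and*

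$$Q_{k+1}=-e_{k+1}D_{k+1}+e_kB_k+b_k\frac{t_{k+1}}{t_k}\omega_k+g_{k+2}^Tv_k,\tag{3.3}$$

$$U_{k+1}=\|u_k'\|^2+\frac{1-h_k^2}{G_{k+1}},\tag{3.4}$$

$$J_{k+1}=x_{k+1}^Tu_k'+E_{k+1}\|u_k'\|^2-\frac{h_kE_{k+1}}{D_{k+1}}.\tag{3.5}$$

*If $|h_k|\le1/2$, then*

$$|J_{k+1}-J_k|\le2|e_k|+2|h_k|+3\varrho_k\sqrt{M_k}+\varrho_k^2.\tag{3.6}$$

*Proof.* The formula for $Q_0$ is the definition of $e_0$. Symmetry of $A$ gives

$$g_{k+2}^Tu_k=e_k+t_{k+1}u_{k+1}^TAu_k,\qquad u_{k+1}^TAu_k=\frac{\omega_k}{t_kD_{k+1}}.\tag{3.7}$$

Multiplying $g_{k+1}=-d_{k+1}+B_ku_k+v_k$ by $g_{k+2}^T$ proves (3.3).

For (3.4) and (3.5), substitute $u_{k+1}=u_k'-g_{k+1}/D_{k+1}$, and use $g_{k+1}^Tu_k'=h_k$, $g_{k+1}^Tx_{k+1}=E_{k+1}$ and $G_{k+1}=(1+h_k)D_{k+1}$.

With $\Delta=u_k'-u_k$, equations (3.2) and (3.5) give

$$J_{k+1}-J_k=e_kt_kU_k-\frac{h_kE_{k+1}}{D_{k+1}}+(x_{k+1}+2E_{k+1}u_k)^T\Delta+\varrho_k^2.$$

Here $t_kU_k\le3/2$ and $E_{k+1}/D_{k+1}\le3/2$. The third term is at most $(1+2\sqrt{V_k})\varrho_k\le3\sqrt{M_k}\,\varrho_k$ in absolute value. ∎

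The next lemma shows that a bound on $J_k$ leads to the CG rate.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $E_N>0$ and $\Lambda=\ln(E_0/E_N)$. Suppose that $M_k\le M$ and $G_k\le c_0\kappa\tau_k$ for $k<N$, and that $|h_k|\le1/2$ for $k<N-1$. Then*

$$N^2\le2c_0\kappa\Lambda\Big(M+M\Lambda+2\sqrt M\sum_{k<N-1}\varrho_k\Big).$$

*Proof.* Put $\delta_k=\ln(E_k/E_{k+1})$. By (3.4),

$$V_{k+1}\ge E_{k+1}U_k-2\varrho_k\sqrt{V_k}+\frac{3E_{k+1}}{4G_{k+1}}\ge V_k-M\delta_k-2\varrho_k\sqrt M+\frac{3E_{k+1}}{4G_{k+1}}.$$

Since $V_0=E_0/G_0$ and $V_{N-1}\le M$, summation gives

$$\frac34\sum_{k<N}\frac{E_k}{G_k}\le M+M\Lambda+2\sqrt M\sum_{k<N-1}\varrho_k.$$

By (2.1), $\tau_k/E_k\le\frac43\delta_k$, so $\sum_{k<N}G_k/E_k\le\frac43c_0\kappa\Lambda$. The product of the two sums is at least $N^2$ by the Cauchy–Schwarz inequality. ∎

Conversely, exact line searches cannot repair a large value of $J_k$.

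**Lemma 3.3.** *Suppose that Assumption 1 and Property 1 hold. Let $\ell\ge1$, $J:=J_\ell\ge4$, and $e_k=0$ for all $k\ge\ell-1$. Then, for all $k\ge\ell$, we have $Q_k=0$, $B_k>0$ and*

$$E_k\ge\frac15\Big(1-\frac2J\Big)^{k-\ell}E_\ell.$$

*Proof.* Suppose that $J_k=J$ for some $k\ge\ell$. Then $x_{k+1}\ne0$ by (3.2). Since $v_{k-1}=0$ and $b_{k-1}\omega_{k-1}=0$, equation (3.3) gives $Q_k=0$. Hence $B_k=G_{k+1}=D_{k+1}$, $u_k'=u_k$ and $h_k=0$. Thus $J_{k+1}=J$, and these facts hold for all $k\ge\ell$ by induction.

By (3.1), $J/2\le V_k\le5J/2$. By (3.4) and (2.2),

$$U_{k+1}-U_k=\frac1{G_{k+1}}\le\frac{U_{k+1}}{V_{k+1}}\le\frac2JU_{k+1}.$$

The result follows from $E_k=V_k/U_k$. ∎

### 3.2. Retention of the conjugate gradient rate

**Theorem 3.4.** *There are constants $c,C>0$, depending only on $K$, with the following property. Suppose that Assumption 1 and Property 1 hold, $0<\varepsilon\le1/2$, and $\sigma\sqrt{\kappa/\varepsilon}\le c$. Then the method generates descent directions until $f(x_k)\le\varepsilon f(x_0)$, and this occurs for some*

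$$k\le C\sqrt\kappa\,\exp\Big(\frac{C\sigma\kappa}{\sqrt\varepsilon}\Big)\ln\frac1\varepsilon.$$

*Proof.* Put $\psi=\sigma\sqrt{\kappa/\varepsilon}$ and $\chi=\sigma\kappa/\sqrt\varepsilon$. Suppose that $d_0,\dots,d_{N-1}$ are descent directions and $E_N>\varepsilon E_0$. We show that $d_N$ is a descent direction, and we bound $N$. Below, $0\le k<N$.

*Step 1: descent.* By (2.2), $\|y_k\|^2\lesssim\kappa E_0$ and $G_{k+1}\ge\varepsilon E_0$. Hence $\sigma\|y_k\|\lesssim\psi\|g_{k+1}\|$, and (2.4) gives

$$|B_k|\lesssim\|y_k\|\|g_{k+1}\|,\qquad\sigma|B_k|\lesssim\psi G_{k+1},\qquad\|v_k\|\lesssim\psi\|g_{k+1}\|.\tag{3.8}$$

Thus $D_{k+1}=(1+O(\psi))G_{k+1}$. If $c$ is small, then $d_{k+1}$ is a descent direction, $|h_k|\le1/2$, and $\sigma|b_k|\lesssim\psi$.

*Step 2: decrease.* We prove by induction that

$$G_k+G_{k+1}\le3\kappa\tau_k.\tag{3.9}$$

For $k\ge1$, the previous case and (2.5) give $|b_{k-1}\omega_{k-1}|\lesssim\sigma|b_{k-1}|\kappa\tau_{k-1}$. This also holds after a restart, since then $b_{k-1}=0$. By (3.3) and (3.8),

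$$|Q_k|\lesssim\psi\,(G_k+G_{k+1}+\kappa\tau_k),$$

and the same is true for $k=0$. Since $G_k+G_{k+1}=\|y_k\|^2+2Q_k\le\frac94\kappa\tau_k+2Q_k$, we obtain (3.9) for small $c$.

*Step 3: the coefficients.* By (2.4) and (3.9), $\|v_k\|\lesssim\sigma\sqrt{\kappa\tau_k}$. Using $B_{k-1}=b_{k-1}D_k$ and $D_k\lesssim\kappa\tau_k$ in (3.3), we get

$$|Q_k|\lesssim\sigma\kappa\big((1+|b_{k-1}|)\tau_k+\sqrt{\tau_{k-1}\tau_k}\big),$$

where $b_{-1}=1$ and $\tau_{-1}=0$. Before any restart is applied, $B_k=G_{k+1}-Q_k+O(\sigma\kappa\tau_k)$. Also $D_{k+1}=G_{k+1}+O(\sigma\kappa\tau_k)$. Therefore

$$|b_k-1|\lesssim\frac{|Q_k|+\sigma\kappa\tau_k}{G_{k+1}}.\tag{3.10}$$

If a restart occurs, then the discarded coefficient is nonpositive, so $G_{k+1}\lesssim|Q_k|+\sigma\kappa\tau_k$. Thus (3.10) holds in that case too.

Define

$$r_k=\sqrt{E_k/E_{k+1}},\qquad\lambda_k=\sigma\kappa(r_{k-1}r_k-1),\qquad a_k=|b_k-1|/r_k,$$

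with $r_{-1}=1$ and $a_{-1}=0$. For numbers $z_i\ge1$, we have $\sum(z_i-1)\le\prod z_i-1$. Applying this to even and odd $k$ separately gives

$$\sum_k\lambda_k\le2\chi.\tag{3.11}$$

By (2.1) and the inequality $(r^2-1)(s^2-1)\le(rs-1)^2$,

$$\frac{\sigma\kappa\,r_{k-1}\tau_k}{\sqrt{E_kE_{k+1}}}\lesssim\lambda_k,\qquad\frac{\sigma\kappa\sqrt{\tau_{k-1}\tau_k}}{\sqrt{E_kE_{k+1}}}\lesssim\lambda_k.\tag{3.12}$$

Since $G_{k+1}\ge E_{k+1}$ and $|b_{k-1}|\le1+r_{k-1}a_{k-1}$, it follows from (3.10) that

$$a_k\lesssim\lambda_k+\frac{\sigma\kappa\,r_{k-1}\tau_k}{\sqrt{E_kE_{k+1}}}\,a_{k-1}\lesssim\lambda_k(1+a_{k-1}).\tag{3.13}$$

Hence $1+a_k\le(1+O(\lambda_k))(1+a_{k-1})$. By (3.11), $1+a_k\le\exp(O(\chi))$, and then $\sum a_k\lesssim\chi\exp(O(\chi))$.

*Step 4: the growth of $J_k$.* By (2.4), (3.8) and (3.9), each of $|e_k|$, $|h_k|$ and $\sqrt{E_{k+1}}\|v_k\|/D_{k+1}$ is at most a constant times

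$$\sigma\sqrt{\frac{\kappa\tau_k}{E_{k+1}}}\lesssim\frac{\sigma\kappa\tau_k}{\sqrt{E_kE_{k+1}}}\lesssim\lambda_k.$$

Here we used $E_k\le G_k\le3\kappa\tau_k$.

Next, (2.2) gives $\tau_k\sqrt{V_k}\le E_k$. The first inequality in (3.13) therefore implies

$$a_k\sqrt{V_k}\lesssim\lambda_k\sqrt{V_k}+\sigma\kappa\,r_{k-1}r_ka_{k-1}.$$

Since $\varrho_k\le a_k\sqrt{V_k}+\sqrt{E_{k+1}}\|v_k\|/D_{k+1}$, we obtain

$$\varrho_k\lesssim\lambda_k\sqrt{M_k}+\chi a_{k-1}.$$

Now (3.6) and $M_k\ge1$ yield

$$\sqrt{M_{k+1}}\le\sqrt{M_k}+3\varrho_k+O(\lambda_k)\le(1+O(\lambda_k))\sqrt{M_k}+O(\chi a_{k-1}).$$

As $M_0=2$, both $\max M_k$ and $\sum\varrho_k$ are at most a constant times $\exp(O(\chi))$. Lemma 3.2, with $\Lambda<\ln(1/\varepsilon)$, completes the proof. ∎

For larger errors, sufficient descent still guarantees the order of steepest descent.

**Proposition 3.5.** *Suppose that Assumption 1 and Property 1 hold, and that $D_k\ge c_dG_k$ for a constant $c_d>0$. Then $E_{k+2}\le E_k/(1+c/\kappa)$, where $c>0$ depends only on $K$ and $c_d$.*

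*Proof.* Write $\|x\|_A^2=x^TAx$. By (2.2)–(2.4),

$$\|d_{k+1}\|_A\le\sqrt\kappa\,(\|g_{k+1}\|+\|v_k\|)+\frac{|B_k|}{\sqrt{\tau_k}}\lesssim\sqrt{\kappa(G_{k+1}+\kappa\tau_k)}.$$

If $\kappa\tau_k\le G_{k+1}$, then $\tau_{k+1}=D_{k+1}^2/\|d_{k+1}\|_A^2\gtrsim c_d^2G_{k+1}/\kappa$. Otherwise $\tau_k>G_{k+1}/\kappa$. In both cases the result follows from (2.1) and $G_{k+1}\ge E_{k+2}$. ∎

### 3.3. Loss of the conjugate gradient rate

In this subsection, $A=\operatorname{diag}(1,2,\kappa)$. Let $\xi_k$ be the third component of $g_k$. The other two components have squared norm at most $2E_k$, so

$$G_k\le2E_k+\xi_k^2,\qquad|Q_k-\xi_k\xi_{k+1}|\le2\sqrt{E_kE_{k+1}}.\tag{3.14}$$

Let $p_k=\kappa\tau_k(u_k)_3^2$ be the share of the third coordinate in $u_k^TAu_k$. Then

$$\kappa p_k\tau_k\le\|\tau_kAu_k\|^2\le(\kappa p_k+2)\tau_k,\qquad\tau_kU_k\ge\frac{1-p_k}2.\tag{3.15}$$

In our examples the gradient is alternately small and large. The next lemma shows that a slightly short step then multiplies the CG coefficient two iterations later by roughly $1+|e_k|G_{k+1}/G_{k+2}$. When $p_k$ is small, the corrections allowed by Property 1 cannot cancel this effect.

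**Lemma 3.6.** *There is a constant $\eta\in(0,1/100]$, depending only on $K$, with the following property. Consider a method with Property 1. Let $k=0$ or $e_{k-1}=0$, and let $e_k=-\sigma_k$ and $e_{k+1}=0$. Put $Y=\kappa p_k\tau_k$, and suppose that*

$$0\le\sigma_k\le\eta,\qquad p_k\le\eta,\qquad G_k\le3E_k\le\eta Y.$$

*Then $d_{k+1}$ is a descent direction, and the following hold.*

*(a) $Y/2\le G_{k+1}\le2Y$, $\;B_k=(1+O(\sigma_k))G_{k+1}>0$, $\;\|v_k\|\lesssim\sigma_k\sqrt Y$, $\;|Q_k|\le G_{k+1}/10$, and $\tau_{k+1}\le2p_k\tau_k$.*

*(b) $\sigma_kY/2\le-Q_{k+1}\le2\sigma_kY$.*

*(c) $|\xi_{k+2}|\sqrt Y\le3\sqrt{E_{k+1}E_{k+2}}+2\sigma_kY$ and $G_{k+2}\le\frac52E_{k+2}+8\sigma_k^2Y$.*

*(d) $\tau_k|u_k^TAu_{k+1}|\lesssim\sigma_k$ and $|g_{k+2}^Tu_k|\lesssim\sigma_k$.*

*(e) $|J_{k+1}-J_k|\lesssim\sigma_kM_k$ and $U_{k+1}\ge U_k/2$. If $\sigma_k>0$, then $b:=b_{k+1}=1-Q_{k+1}/G_{k+2}>1$ and*

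$$J_{k+2}=bJ_{k+1}+b(b-1)E_{k+2}U_{k+1}.\tag{3.16}$$

*Proof.* The hypothesis on the previous step and Lemma 3.1 give $D_k=G_k$ and $Q_k=\sigma_kG_k$. By (3.15) and $\tau_k\le E_k$, we have $\|y_k\|^2=(1+O(\eta))Y$. Hence

$$G_{k+1}=\|y_k\|^2-G_k+2Q_k=(1+O(\eta))Y,$$

and $\xi_{k+1}^2=(1+O(\eta))Y$ by (3.14). Now (2.4) and (2.5) show that both $B_k$ and $D_{k+1}$ equal $(1+O(\sigma_k))G_{k+1}$, and that

$$b_k=1+O(\sigma_k),\quad h_k=O(\sigma_k),\quad\|v_k\|\lesssim\sigma_k\sqrt Y,\quad|\omega_k|\lesssim\sigma_kY.$$

In particular, there is no restart.

Since $|(u_k)_3|=p_k/\sqrt Y$, the third component of $u_{k+1}=b_ku_k+(v_k-g_{k+1})/D_{k+1}$ has absolute value $(1+O(\eta))/\sqrt Y$. Thus $\tau_{k+1}\le2Y/\kappa$ for small $\eta$. This proves (a), and (d) follows from (3.7).

By (a) and (2.2), $\|y_{k+1}\|^2\le2Y$, so $G_{k+2}\lesssim Y$. Equation (3.3) gives

$$Q_{k+1}=-\sigma_kY(1+O(\eta))+O\big(\sigma_k\sqrt{YG_{k+2}}\big).$$

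In particular, $|Q_{k+1}|\lesssim\eta Y$. Then (3.14) gives $|\xi_{k+2}|\lesssim\eta\sqrt Y$ and $G_{k+2}\lesssim\eta Y$. Substituting this back yields $Q_{k+1}=-\sigma_kY(1+O(\sqrt\eta))$. This proves (b) and, by (3.14), the first part of (c). The second part follows from

$$\xi_{k+2}^2\le\frac{18E_{k+1}E_{k+2}}Y+8\sigma_k^2Y\le\frac{E_{k+2}}2+8\sigma_k^2Y.$$

Since $U_k\ge1/G_k\ge1/Y$, we have $\|u_k'-u_k\|\lesssim\sigma_k\|u_k\|$. The first two assertions of (e) follow from (3.6) and (3.4). If $\sigma_k>0$, then $g_{k+2}\ne0$ by (b). As $e_{k+1}=0$, we have $B_{k+1}=G_{k+2}-Q_{k+1}$, $v_{k+1}=0$ and $h_{k+1}=0$. Now (3.2) and (3.5) give (3.16). ∎

We repeat this pair of steps until $J_k$ is of order $\kappa$.

**Theorem 3.7.** *For every $K\ge1$ there are $c,C,\kappa_0>0$ with the following property. For $\kappa\ge\kappa_0$ and $A=\operatorname{diag}(1,2,\kappa)$, there are an initial point and a line search rule with*

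$$-\frac{C\ln\kappa}{\kappa}\le e_k\le0$$

*such that every method having Property 1 with constant $K$ satisfies*

$$f(x_k)\ge c\,(1-C/\kappa)^kf(x_0)\qquad\text{for all }k\ge0.$$

*Moreover, all directions are descent directions, $B_k>0$, and $|g_{k+1}^Tg_k|\le\|g_{k+1}\|^2/10$.*

*Proof.* *Step 1: constants and the line search.* Put $\hat E_k=E_k-\tau_k$, which is the value of $E_{k+1}$ after an exact step, and put $R_k=\hat E_k/\tau_k$. Fix the absolute constants

$$J_*=10^{-5},\qquad c_*=J_*/12,\qquad R_*=c_*J_*,\qquad S_*=100+1000/R_*.$$

Let $X=\hat E_kU_k$. Equation (3.2) for an exact step gives $|J_k-X|\le\sqrt X$. For $J_k>0$, this implies $\min\{J_k/2,J_k^2/4\}\le X\le2J_k+1$. Also $X\le R_k$ by (2.2), and $X\ge R_k/4$ if $p_k\le1/2$, by (3.15). Consequently, whenever $J_k\ge J_*$,

$$R_k\ge c_*J_k,\qquad\text{and}\qquad R_k\le J_k/c_*\ \text{ if }p_k\le1/2.\tag{3.17}$$

Choose $x_0$ so that $g_0=(1,1,\sqrt{q/\kappa})^T$. Then $p_0=q/(3+q)$. Fix $q\in(0,1]$ so that $4p_0\le\min\{\eta,R_*/4\}$, and put

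$$p_-=\tfrac14p_0\exp(-S_*),\qquad\sigma=\frac{\ln\kappa}{\kappa p_-}.$$

We next choose $c_1\in(0,1)$ sufficiently small in terms of $K$ and $p_-$, and finally take $\kappa$ sufficiently large.

As $\kappa\to\infty$, we have $G_0\to2$, $E_0\to3/2$ and $\tau_0\to4/(3+q)$. Thus we may assume

$$G_0\le3E_0,\qquad\tfrac19\le R_0\le1,\qquad\hat E_0\ge\tfrac17,\qquad U_0\ge\tfrac13.$$

The line search is exact for odd $k$. For even $k$, it takes $e_k=-\sigma_k$, where

$$\sigma_k=\min\Big\{\sigma,\frac{R_k}{40\kappa p_k}\Big\}.$$

From the first even index with $J_k\ge c_1\kappa$ onward, all searches are exact.

We prove by induction that, at all even indices up to and including that one,

$$G_k\le3E_k,\qquad p_-\le p_k\le4p_0,\qquad J_k\ge J_*\ \text{ if }k\ge2.\tag{3.18}$$

Suppose that (3.18) and $J_k<c_1\kappa$ hold for all even $k\le\ell$, where $\ell$ is even. In Steps 2–4, $k$ denotes such an index.

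*Step 2: growth of $J_k$.* By (3.17) and the bounds on $R_0$,

$$R_*\le R_k\le c_1\kappa/c_*.$$

Since $E_k/Y=(1+R_k)/(\kappa p_k)$, Lemma 3.6 applies when $c_1$ is small and $\kappa$ is large. Put

$$w_k=\frac{\sigma_kY}{\hat E_k}=\min\Big\{\frac{\sigma\kappa p_k}{R_k},\frac1{40}\Big\}.$$

We have $E_{k+1}=\hat E_k+\sigma_k^2\tau_k$, $\sigma_k^2\le R_k$ and $\tau_{k+1}\le2p_k\tau_k\le\hat E_k/2$. Hence

$$\hat E_k/2\le E_{k+2}\le E_{k+1}\le2\hat E_k,\qquad\frac{E_k}{E_{k+2}}\le\frac{R_k+1}{R_k-2p_k}\le1+\frac4{R_k}.\tag{3.19}$$

Lemma 3.6(c) now gives $G_{k+2}\le3E_{k+2}$. By parts (b) and (e),

$$w_k/12\le b_{k+1}-1\le4w_k\le1/10.\tag{3.20}$$

For $k=0$, we have $w_0=1/40$ and $J_1=O(\sigma)$. Thus (3.16) gives

$$J_2\ge\frac1{480\cdot14\cdot6}-O(\sigma)\ge J_*.$$

For $k\ge2$, we have $M_k\lesssim J_k$ and $\sigma_k\le c_1w_k/(c_*p_-)$. Hence Lemma 3.6(e) gives, for small $c_1$,

$$J_{k+2}\ge(1+w_k/12)(1-O(\sigma_k))J_k\ge(1+w_k/24)J_k.\tag{3.21}$$

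It remains to control $p_{\ell+2}$.

*Step 3: three sums.* All sums are over even indices. By (3.21) and $J_\ell<\kappa$,

$$\sum_{2\le k<\ell}w_k\le48\ln(\kappa/J_*)\le100\ln\kappa.$$

Among these indices, those with $w_k<1/40$ satisfy $1/R_k\le w_k/\ln\kappa$. At each of the others, $J_k$ grows by a factor of at least $1+1/960$, so their total contribution to $\sum1/R_k$ is at most $961/R_*$. Adding the indices $0$, $\ell$ and $\ell+2$, we obtain

$$\sum_{j\le\ell+2}\frac1{R_j}\le S_*.\tag{3.22}$$

For $k\ge2$, (3.17) and (3.21) give

$$\sigma_k=\frac{w_kR_k}{\kappa p_k}\lesssim\frac{J_{k+2}-J_k}{\kappa p_-}.$$

We sum this over $2\le k<\ell$, and use $\sigma_0,\sigma_\ell\lesssim c_1/p_-$. This proves the first estimate in

$$\sum_{k\le\ell}\sigma_k\lesssim\frac{c_1}{p_-},\qquad\ell\lesssim\frac{\kappa}{\ln\kappa}.\tag{3.23}$$

The second follows because only $O(\ln\kappa)$ indices have $w_k=1/40$, and all the others have $\sigma_k=\sigma$.

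*Step 4: the share $p_k$.* Use the inner product $\langle x,y\rangle=x^TAy$ and the unit vectors

$$\bar u_j=\sqrt{\tau_j}\,u_j,\qquad z=\frac{x_{k+2}}{\sqrt{E_{k+2}}},\qquad\bar e=(0,0,\kappa^{-1/2})^T.$$

Then $p_j=\langle\bar u_j,\bar e\rangle^2$. Since step $k+1$ is exact and is not followed by a restart, both $z$ and $\bar u_{k+2}$ are orthogonal to $\bar u_{k+1}$.

Complete $z,\bar u_{k+1}$ to an orthonormal basis of $\mathbb R^3$ by a vector $m$. By Lemma 3.6(a), (d) and (3.19), the components of $\bar u_k$ along $z$ and $\bar u_{k+1}$ are $O(\sigma_k)$. Therefore

$$|\langle m,\bar e\rangle|=\sqrt{p_k}+O(\sigma_k).$$

Since $\langle\bar u_{k+2},z\rangle=-\sqrt{\tau_{k+2}/E_{k+2}}$, we also have

$$\bar u_{k+2}=\pm(1+1/R_{k+2})^{-1/2}\,m-(1+R_{k+2})^{-1/2}\,z.$$

Lemma 3.6(c) and (3.19) give

$$|\langle z,\bar e\rangle|=\frac{|\xi_{k+2}|}{\sqrt{\kappa E_{k+2}}}\lesssim\frac1\kappa\sqrt{\frac{R_k}{p_k}}.$$

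Moreover, $R_k\lesssim1+R_{k+2}$, by (3.17) and (3.21) if $k\ge2$, and by $R_0\le1$ otherwise. Thus

$$\sqrt{p_{k+2}}=(1+1/R_{k+2})^{-1/2}\sqrt{p_k}+O\Big(\sigma_k+\frac1{\kappa\sqrt{p_-}}\Big).$$

By (3.23), the error terms sum to at most $\sqrt{p_-}$ in absolute value when $c_1$ is small and $\kappa$ is large. Using (3.22), we obtain

$$\sqrt{p_-}=\sqrt{p_0}\exp(-S_*/2)-\sqrt{p_-}\le\sqrt{p_{\ell+2}}\le2\sqrt{p_0}.$$

This completes the induction.

*Step 5: conclusion.* By (3.23), an even index $\ell_*$ with $J_{\ell_*}\ge c_1\kappa$ is reached. By (3.19) and (3.22), $E_{\ell_*}\ge\exp(-4S_*)E_0$. Monotonicity of $E_k$ proves the asserted bound for $k\le\ell_*$, and Lemma 3.3 proves it for $k\ge\ell_*$. The remaining assertions follow from Lemma 3.6(a), (3.20) and Lemma 3.3. ∎

The usual safeguards are inactive in this example. Since $B_k>0$ and $e_k\le0$, the truncations of [2, 8, 14, 16] never apply. Powell's restart test $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$ [19] is never met. For the methods (1.2), the example can be padded with zero coordinates. Restarting every $n$ iterations then has no effect during the first $n$ iterations, where the dimension $n$ is arbitrarily large.

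The next theorem shows that no positive tolerance preserves the CG rate for all target accuracies.

**Theorem 3.8.** *For every $K\ge1$ there are $c,C,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\sigma\le1/(4\sqrt\kappa)$ and $A=\operatorname{diag}(1,2,\kappa)$. Let $e_0=-\sigma$, and let all later line searches be exact. Then there is an initial point from which every method having Property 1 with constant $K$ satisfies*

$$f(x_k)\ge c\,\sigma^2\kappa\,(1-C/\kappa)^kf(x_0)\qquad\text{for all }k\ge0.$$

*Proof.* Take $g_0=(1,a,\sqrt{\eta/\kappa})^T$ with $0\le a\le1$. Then

$$1\le E_0\le2,\qquad G_0\le3,\qquad\tfrac14\le\tau_0\le2,\qquad\tfrac\eta4\le p_0\le\eta.$$

Thus $Y$ is of order $\kappa$, and Lemma 3.6 applies for large $\kappa$ with either $\sigma_0=\sigma$ or $\sigma_0=0$.

Let a tilde denote the quantities obtained with two exact steps, that is, by linear CG. The value $\tilde E_2$ is continuous in $a$. It is zero at $a=0$, where only two eigenvalues are present. At $a=1$, Lemma 3.6(a) gives

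$$\tilde E_2\ge E_0-\tau_0-2p_0\tau_0\ge\tfrac17-4\eta>\tfrac1{16}.$$

We can therefore choose $a$ so that $\tilde E_2=\sigma^2\kappa$.

We have $\|x_1-\tilde x_1\|_A\lesssim\sigma$ and $\|g_1-\tilde g_1\|\lesssim\sigma\sqrt\kappa$. By Lemma 3.6(a), $|B_0-\tilde B_0|\lesssim\sigma\kappa$. Hence

$$\|d_1-\tilde d_1\|_A\lesssim\sigma\kappa,\qquad\|\tilde d_1\|_A=\tilde G_1/\sqrt{\tilde\tau_1}\gtrsim\kappa.$$

An exact step projects the iterate onto the $A$-orthogonal complement of the direction. Thus $\|x_2-\tilde x_2\|_A\lesssim\sigma$, and

$$E_2=\sigma^2\kappa\,(1+O(\kappa^{-1/2})).$$

By Lemma 3.6(c), $E_2\le G_2\lesssim\sigma^2\kappa$. By parts (b) and (e), $b_1-1$ is of order $1/\sigma$, $J_1=O(\sigma)$ and $U_1\ge1/6$. Now (3.16) gives $J_2\gtrsim\kappa$ for large $\kappa$, and Lemma 3.3 completes the proof. ∎

In particular, order $\kappa$ iterations may be necessary once $\sigma\sqrt{\kappa/\varepsilon}$ exceeds a suitable constant and $\varepsilon$ is small. For fixed large $\kappa$, a tolerance that guarantees the CG rate must therefore tend to zero with $\varepsilon$.

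### 3.4. The threshold

For a given method, let $N(\kappa,\sigma,\varepsilon)$ be the worst-case number of iterations needed to reach $f(x_k)\le\varepsilon f(x_0)$. The worst case is taken over all dimensions, initial points, matrices and step sizes satisfying Assumption 1. We set $N=\infty$ if a nondescent direction can occur earlier.

**Corollary 3.9.** *Consider a method with Property 1, for example (1.1)–(1.3). There are $\varepsilon_0,C>0$, depending only on $K$, such that for each fixed $\varepsilon\in(0,\varepsilon_0]$, as $\kappa\to\infty$,*

$$
N(\kappa,\sigma,\varepsilon)=
\begin{cases}
\Theta(\sqrt\kappa)&\text{if }\sigma=O(1/\kappa),\\
\kappa^{1/2+o(1)}&\text{if }\sigma=o(\ln\kappa/\kappa),\\
\Omega(\kappa)&\text{if }C\ln\kappa/\kappa\le\sigma\le1/2.
\end{cases}
$$

*The implied constants may depend on $\varepsilon$ and, in the first case, on the bound for $\sigma\kappa$. If the method satisfies the sufficient descent condition, the last estimate is $\Theta(\kappa)$.*

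*Proof.* Theorem 3.4 gives the first two upper bounds. Exact searches are admissible, so the matching lower bounds follow from Section 2.3. The last case follows from Theorem 3.7 and Proposition 3.5. ∎

The concrete method of [16] satisfies sufficient descent by [16, Proposition 3.1], so the whole corollary applies to it.

## §4. Comparison with the Dai–Yuan method

The Dai–Yuan direction [3] is

$$d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{d_k^Ty_k}d_k.\tag{4.1}$$

It also gives linear CG when all searches are exact. It does not restore conjugacy after an earlier error, and it always has $b_k=1$. The latter fact, together with (3.4), underlies the convergence proof in [3]. Here it removes the amplification used in Section 3.3.

**Theorem 4.1.** *Suppose that Assumption 1 holds with $0<\sigma\le1/16$, and let $0<\varepsilon\le1/2$. The method (1.1) and (4.1), restarted every $T=\lfloor1/\sigma\rfloor$ iterations, reaches $f(x_k)\le\varepsilon f(x_0)$ within*

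$$C(\sqrt\kappa+\sigma\kappa)\ln(1/\varepsilon)$$

*iterations, where $C$ is an absolute constant.*

*Proof.* Number the iterations of one cycle from zero. We have

$$B_k=D_{k+1}=\frac{G_{k+1}}{1+e_k}>0,\qquad v_k=0,\qquad b_k=1,\qquad h_k=e_k,\qquad\varrho_k=0,\qquad\omega_k=Q_k.$$

By (3.6), $|J_{k+1}-J_k|\le4\sigma$. Thus $M_k\le10$ throughout the cycle.

Put $z_k=3\kappa+4Q_k/t_k$, with $z_{-1}=3\kappa$ and $e_{-1}=0$. By (2.2),

$$D_k\le2G_k\le2\|y_k\|^2+4Q_k\le z_kt_k.$$

Equation (3.3) gives

$$z_k-z_{k-1}=\frac{4(e_{k-1}-e_k)D_k}{t_k}\le8\sigma z_k.$$

Hence $z_k\le3\kappa(1-8\sigma)^{-T}\lesssim\kappa$, and so $G_k\lesssim\kappa\tau_k$, with absolute constants.

If the first $j\le T$ steps of a cycle reduce $\ln f$ by $\Lambda$, then Lemma 3.2 gives

$$j^2\lesssim\kappa\Lambda(1+\Lambda).$$

For a complete cycle, this implies $T\lesssim\sqrt\kappa\,\Lambda$ when $\Lambda\ge1$, and $T\lesssim\sigma\kappa\Lambda$ when $\Lambda<1$. As long as $f(x_k)>\varepsilon f(x_0)$, the reductions sum to less than $\ln(1/\varepsilon)$. The last, incomplete cycle has length $O(\sqrt\kappa\ln(1/\varepsilon))$. Summation proves the theorem. ∎

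For example, take $\sigma=\kappa^{-3/4}$, a fixed small $\varepsilon$, and large $\kappa$. The Dai–Yuan method finishes in $O(\sqrt\kappa)$ iterations, before its first restart. Every method (1.1)–(1.3) needs $\Omega(\kappa)$ iterations in the worst case.

## §5. Conclusions

On strictly convex quadratics and at a fixed small target accuracy, the hybrid methods (1.1)–(1.3) pass from the CG complexity exponent to that of steepest descent when the line search tolerance is of order $\ln\kappa/\kappa$. The third term, the spectral scaling and the Broyden parameter do not change this order within (1.3). Both bounds come from the scalar $J_k$, which exact iterations conserve and small errors can amplify.

These are worst-case results in exact arithmetic. The constants have not been optimized, and the results do not describe typical performance. We have not determined the precise complexity for tolerances between order $1/\kappa$ and order $\ln\kappa/\kappa$, or the sharp joint dependence on $\kappa$ and $\varepsilon$ when $\varepsilon\to0$. Whether Theorem 4.1 is sharp also remains open.
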